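# Gradual Variations with Switching Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much a gradually changing environment helps an online player who pays for changing its decision. Let $D$ be the deviation of $T$ loss functions, that is, the sum of the squared distances between consecutive ones. When switching is free, a regret of about $\sqrt D$ is known to be achievable. With a unit switching cost, we show that the minimax regret is $\Theta(T^{3/8}D^{1/8})$ for linear and smooth convex losses, with an extra factor of $\sqrt{\ln N}$ for $N$ experts. Our main result is that for the $N$-armed bandit problem it is
$$\sqrt{NT}\,(1+D/N)^{1/6}$$
up to logarithmic factors, for all $1\le D\le T$ and $2\le N\le T$. Thus the $T^{2/3}$ barrier for bandits with switching costs can be broken whenever $D$ and $N$ are polynomially smaller than $T$. The same bandit rate holds for policy regret against adversaries with bounded memory. The algorithm rests on a new unbiased estimator of the difference between two arms, which uses the motion of the arm being played to decide when to look at the other.

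**Keywords:** Online Learning, Deviation, Switching Costs, Bandits, Policy Regret.

## 1. Introduction

We consider a player who makes a decision in each of $T$ rounds, suffers a loss for it, and also pays for changing it. Its regret compares its total payment with the loss of the best fixed decision.

For arbitrary losses, the effect of the switching cost is well understood. With full information, a regret of order $\sqrt T$ remains possible, both in convex optimization (Zinkevich, 2003) and with expert advice (Kalai and Vempala, 2005; Geulen et al., 2010). In the bandit problem, where the player picks one of $N$ arms and sees only its loss, the regret rises from $\sqrt{NT}$ to $\tilde\Theta(N^{1/3}T^{2/3})$ (Arora et al., 2012; Dekel et al., 2014).

Many environments change gradually. Chiang et al. (2012) measured this by the *deviation* $D$, the sum of the squared distances between consecutive losses. They showed that with full information and free switching, $D$ can replace $T$ in the regret bound. Rakhlin and Sridharan (2013) extended their method to general predictions. For bandits, Wei and Luo (2018) and Bubeck et al. (2019) gave bounds in terms of unsquared distances, and Zhang (2026) recently obtained $\tilde O(\sqrt{ND}+N)$.

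These algorithms profit from gradual change by reacting at once to the latest loss, which is exactly what a switching cost penalizes. In the bandit problem, the cost also limits what the player can learn, since inspecting another arm requires a switch. We ask how much of the benefit survives. The answer, for a unit switching cost, is in the last column below. Logarithmic factors are omitted in the bandit row.

| | Free switching, deviation $D$ | Costly switching, arbitrary losses | Costly switching, deviation $D$ |
|---|---|---|---|
| Linear, smooth convex | $\sqrt D$ | $\sqrt T$ | $T^{3/8}D^{1/8}$ |
| Expert advice | $\sqrt{D\ln N}$ | $\sqrt{T\ln N}$ | $T^{3/8}D^{1/8}\sqrt{\ln N}$ |
| Bandit | $\sqrt{ND}+N$ | $N^{1/3}T^{2/3}$ | $\sqrt{NT}+N^{1/3}T^{1/2}D^{1/6}$ |

We prove both an upper and a lower bound for each entry of that column. The full-information upper bounds follow quickly from the analysis of Chiang et al., but the bandit upper bound needs new ideas. Running Zhang's algorithm on batches of $b$ rounds gives the bound $\tilde O(\sqrt{Nb^3D}+Nb+T/b)$. For fixed $N$ this is at best $T^{3/5}D^{1/5}$, which improves on $T^{2/3}$ only for $D<T^{1/3}$. Cesa-Bianchi et al. (2013) also studied switching costs under a restriction on drift. They bound both the drift and the gap between arms in every round, and their rate is $\tilde\Theta(T^{2/3})$.

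Our algorithm repeatedly compares two arms, staying on one and looking at the other only occasionally. A large gap between the arms makes the estimate of their difference noisy, but it also lets the player gain by following the better arm for a while. We make this gain pay for the noise. Cancellations of this kind appear in Bubeck et al. (2019) and Zhang (2026), and, for feedback graphs with switching costs, in Cesa-Bianchi et al. (2026).

The obstacle is that a small deviation still allows large gaps of short duration. Looking at uniformly random times then produces more noise than the gaps can pay for. Such a gap can open only if one of the two arms moves quickly, and a player sitting on that arm sees the movement for free. So we split each gap exactly into shares belonging to the two arms, and sample each share at a rate set by the recent motion of its own arm. The difficulty is that each share must be computable without knowing what the other arm did before the player began to look. Section 4 constructs such a splitting.

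## 2. Preliminaries

We write $[n]=\{1,\dots,n\}$. The losses $f_1,\dots,f_T$ are fixed before play begins, and $f_t=0$ for $t\le0$. The player knows $T$ and an upper bound $D\in[1,T]$ on the deviation. We assume that $T$ exceeds a suitable constant.

In the *convex problem*, the player picks $x_t$ from a closed convex subset $\mathcal X$ of the Euclidean unit ball. It pays $f_t(x_t)+c\|x_t-x_{t-1}\|_2$ and sees $\nabla f_t(x_t)$. Each $f_t$ is convex, satisfies $|f_t|\le1$, and has a $\lambda$-Lipschitz gradient. The deviation is
$$\sum_{t=1}^T\max_{x\in\mathcal X}\|\nabla f_t(x)-\nabla f_{t-1}(x)\|_2^2 .$$

In the *expert* and *bandit problems*, $f_t\in[0,1]^N$ with $N\ge2$, and the deviation is $\sum_{t=1}^T\|f_t-f_{t-1}\|_\infty^2$. Thus $D=T$ imposes no restriction. The player picks $a_t\in[N]$ and pays $f_t(a_t)+c\mathbf 1\{a_t\ne a_{t-1}\}$. It sees all of $f_t$ in the expert problem and only $f_t(a_t)$ in the bandit problem, where we take $c=1$.

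No switching cost is charged in round 1. The *regret* is the expected total payment minus the total loss of the best fixed decision.

Our bandit algorithm works in a more general model.

**Definition 1** *In the bandit problem with transients of length $m$, the player pays and observes $f_t(a_t)+p_t$. The number $p_t\in[-1,1]$ is arbitrary, except that $p_t=0$ whenever $t>m$ and $a_{t-m}=\dots=a_t$.*

Switching costs are a special case with $m=1$. We treat $m\ge1$ as a constant.

## 3. Full Information

We use the META algorithm of Chiang et al. (2012). For the convex problem, take the regularizer $\frac1{2\eta}\|x\|_2^2$, the $L_2$-norm, and $Q=2$. For the expert problem, take the negative entropy divided by $\eta$, the $L_1$-norm, and $Q=\ln N$. We write $\|\cdot\|_*$ for the dual norm.

**Lemma 2 (Chiang et al., 2012)** *Suppose META plays $\hat x_1,\dots,\hat x_n$ on convex losses $g_1,\dots,g_n$. Let $\ell_j=\nabla g_j(\hat x_j)$ and $\ell_0=0$. Then for every feasible $u$,*
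$$\sum_{j=1}^n\big(g_j(\hat x_j)-g_j(u)\big)\le\frac Q\eta+\eta\sum_{j=1}^n\|\ell_j-\ell_{j-1}\|_*^2-\frac1{4\eta}\sum_{j=2}^n\|\hat x_j-\hat x_{j-1}\|^2 .$$

This is the sum of their Lemmas 5 and 6. The negative terms are combined by the triangle inequality, as in their Lemma 13.

**Theorem 3** *For any $c\ge0$, let $R=\sqrt D\,(1+c^2T/D)^{3/8}$. A regret of $O((1+\lambda)R)$ is achievable in the convex problem, and a regret of $O(R\sqrt{\ln N})$ is achievable in the expert problem.*

**Proof** Cut time into blocks of $\tau=\lceil(1+c^2T/D)^{1/4}\rceil$ rounds. Let $g_j$ be the sum of the losses in block $j$, and play the point $\hat x_j$ of META throughout that block. In a final incomplete block, stay in place, which adds at most $2\tau$ to the regret. In the expert problem, take $\lambda=0$ and couple consecutive actions so that the probability of a switch is $\frac12\|\hat x_j-\hat x_{j-1}\|_1$.

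The function $g_j-g_{j-1}$ is a sum of $\tau^2$ increments $f_t-f_{t-1}$, and over all $j$ each increment occurs at most $\tau$ times. By the Cauchy–Schwarz inequality,
$$\sum_j\max_x\|\nabla g_j(x)-\nabla g_{j-1}(x)\|_*^2\le\tau^3D .$$
Put $\mu_j=\|\hat x_j-\hat x_{j-1}\|$ for $j\ge2$. Since $\nabla g_j$ is $\lambda\tau$-Lipschitz,
$$\sum_j\|\ell_j-\ell_{j-1}\|_*^2\le2\tau^3D+2\lambda^2\tau^2\sum_j\mu_j^2 .$$
For $\eta\le1/(4\lambda\tau)$, Lemma 2 therefore bounds the regret by
$$\frac Q\eta+2\eta\tau^3D+\sum_j\Big(c\mu_j-\frac{\mu_j^2}{8\eta}\Big)+2\tau\le\frac Q\eta+2\eta\Big(\tau^3D+\frac{c^2T}\tau\Big)+2\tau .$$
We have $c^2T/\tau\le\tau^3D$ and $\tau\le\sqrt{\tau^3D}=O(R)$. The theorem follows by taking $\eta=\min\{\sqrt{Q/(\tau^3D)},\,1/(4\lambda\tau)\}$. ■

The next theorem, proved in Appendix A, shows that these rates are optimal.

**Theorem 4** *For $0\le c\le1$, the minimax regret for linear losses on the unit ball is $\Omega(\sqrt D\,(1+c^2T/D)^{3/8})$. For $c=1$ and $\ln N\le T^{3/4}$, the minimax regret in the expert problem is $\Omega(T^{3/8}D^{1/8}\sqrt{\ln N})$.*

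In particular, the rate $\sqrt D$ survives a switching cost $c\le1$ exactly when $c=O(\sqrt{D/T})$, the size of a typical change in the losses.

## 4. Duel Algorithm

Our bandit algorithm is built from a procedure for the following game, which we call a *duel*.

There are $B$ steps and two sides, named $x$ and $y$. The sides have *readings* $x_s,y_s\in[0,B]$ and *losses* $X_s,Y_s\in\mathbb R$, all fixed in advance. A fair coin, seen by the player, makes one side the *incumbent* and the other the *challenger*.

Before each step, the player decides whether to *open* it.

- In a closed step, it plays the incumbent and sees only the incumbent's reading.
- In an open step, it pays a constant fee $\kappa$, chooses a side to play, and then sees both readings.

In either case it pays the loss of the side played. Its *excess* is its total payment minus $\frac12\sum_s(X_s+Y_s)$.

The player wants a small excess and an estimate of $\sum_sz_s$, where $z_s=x_s-y_s$. Let
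$$V=\sum_{s=2}^B\big[(x_s-x_{s-1})^2+(y_s-y_{s-1})^2\big]+\sum_{s=1}^B\big[(X_s-x_s)^2+(Y_s-y_s)^2\big].$$

**Theorem 5** *Let $L\ge1+\log_2B$ be an integer and let $\eta=1/(384L^2B^2)$. Algorithm 1 outputs a number $Z$ with $|Z|\le12L^2B^2$ such that*
$$\Big|\mathbb EZ-\sum_sz_s\Big|\le4LB^2e^{-3L}\qquad\text{and}\qquad\mathbb E[\text{excess}]+\eta\,\mathbb EZ^2\le O\big(L(1+V/B)\big).$$

Note that the last bound does not involve the size of the gaps $z_s$.

### 4.1. Profiting from the Gap

For $s\in[B]$, let $P_s$ be the set of integers in $[s,s+|z_s|]$. It is a subset of $[2B]$, and $|z_s|\le|P_s|\le|z_s|+1$. Define
$$M(r)=|\{s\in[B]:r\in P_s\}|\qquad\text{and}\qquad\Psi=\sum_{r=1}^BM(r)|z_r| .$$
The quantity $\Psi$ will measure both the player's gain and the noise of its estimate.

**Lemma 6** *We have*
$$\sum_s|z_s|\le\Psi,\qquad\sum_{r=1}^{2B}M(r)^2\le4\Psi+2B,\qquad\Big(\sum_s|z_s|\Big)^2\le8B\Psi+4B^2 .$$

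**Proof** The first bound holds because $s\in P_s$. Since $\sum_rM(r)=\sum_s|P_s|$, it gives
$$\sum_s|z_s|\le\sum_{r=1}^{2B}M(r)\le\Psi+B.\tag{1}$$
For $s\le s'$, the sets $P_s$ and $P_{s'}$ meet only if $s'\in P_s$. Hence
$$\sum_rM(r)^2=\sum_{s,s'}|P_s\cap P_{s'}|\le2\sum_{s'=1}^BM(s')(|z_{s'}|+1)\le4\Psi+2B .$$
The third bound follows from the second, (1), and the Cauchy–Schwarz inequality. ■

The following rule is called the *chase*. Draw $s^*$ uniformly from $[B]$ and open every step in $P_{s^*}\cap[B]$. In each such step $r>s^*$, play the side whose reading was smaller at step $r-1$, breaking ties in favor of $x$. In all other steps, play the incumbent.

**Lemma 7** *The expected excess of the chase is at most $-\Psi/(4B)+O(1+V/B)$.*

**Proof** The steps outside $P_{s^*}\setminus\{s^*\}$ are determined independently of the coin, so their losses contribute zero to the expected excess.

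For $2\le r\le B$, let $\omega_r=|z_r-z_{r-1}|+|X_r-Y_r-z_r|$, and let $\omega_r=0$ for other $r$. Then $\sum_r\omega_r^2\le4V$. A step $r$ lies in $P_{s^*}\setminus\{s^*\}$ with probability $(M(r)-1)/B$. In that case its loss contributes at most
$$\tfrac12(-|z_{r-1}|+\omega_r)\le-\tfrac12|z_r|+\omega_r .$$
The step is open with probability $M(r)/B$. Using (1), we see that $B$ times the expected excess is at most
$$-\frac\Psi2+\sum_{r=1}^{2B}M(r)\big(\tfrac12+\kappa+\omega_r\big)\le-\frac\Psi2+\frac1{16}\sum_{r=1}^{2B}M(r)^2+4\sum_{r=1}^{2B}\big(\tfrac12+\kappa+\omega_r\big)^2 .$$
By Lemma 6, this is at most $-\Psi/4+O(B+V)$. ■

### 4.2. Splitting the Gap

We need an estimate whose second moment is about $B(\Psi+V+B)$. Opening one uniformly random step gives a second moment of $B\sum_sz_s^2$, which can be much larger. For example, suppose the gap rises linearly to height $B$ and falls back to zero within $B^{1/3}$ steps. Then $\sum_sz_s^2$ has order $B^{7/3}$, while $\Psi$ and $V$ have order $B^{5/3}$.

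To do better, we trace each gap backwards in time to the movements that created it. Set $x_s=y_s=z_s=0$ for $s\le0$. Let $I_s$ be the open interval with endpoints $x_s$ and $y_s$, which has length $|z_s|$. Draw independent lags $d_0,\dots,d_{L-1}$, with $d_k$ uniform on $[2^k]$. For $t\in[B]$, define
$$t_0=t,\qquad t_{k+1}=t_k-d_k,\qquad J_k=I_{t_0}\cap\dots\cap I_{t_k}.$$
Let $w_k$ be the length of $J_k$, and let $\phi_k(v)$ be the length of $J_k\cap(-\infty,v)$. All of these depend on $t$. The function $\phi_k$ is $1$-Lipschitz and takes values in $[0,w_k]$.

Let $\nu$ be the least $k$ with $w_k\le2^k$. Since $w_k\le B$, we have $\nu\le L-1$. Since $w_k$ is nonincreasing, $k<\nu$ holds exactly when $w_k>2^k$. Define the *shares* of side $x$ by
$$u_k^x(t)=\begin{cases}\phi_k(x_{t_k})-\phi_k(x_{t_{k+1}})&\text{if }k<\nu,\\ \phi_k(x_{t_k})&\text{if }k=\nu,\\0&\text{if }k>\nu,\end{cases}$$
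and define $u_k^y(t)$ in the same way with $y$ in place of $x$. Each share at level $k$ has absolute value at most $w_k\le|z_{t_k}|$. In particular, it vanishes if $t_k\le0$.

**Lemma 8** *For all lags and all $t\in[B]$, we have $z_t=\sum_{k=0}^{L-1}\big(u_k^x(t)-u_k^y(t)\big)$.*

**Proof** For any $s$, the difference $\phi_k(x_s)-\phi_k(y_s)$ equals $\operatorname{sgn}(z_s)$ times the length of $J_k\cap I_s$. Put $\zeta_k=\operatorname{sgn}(z_{t_k})w_k$. The difference is then $\zeta_k$ at $s=t_k$ and $\zeta_{k+1}$ at $s=t_{k+1}$. So the sum equals $\sum_{k<\nu}(\zeta_k-\zeta_{k+1})+\zeta_\nu=\zeta_0=z_t$. ■

The share $u_k^x(t)$ uses readings of $y$ only at the steps $t_k<\dots<t_0$. At the earlier step $t_{k+1}$ it uses only the reading of $x$. If $x$ is the incumbent, the player can therefore wait until just before step $t_k$ to decide whether to compute this share. By then it has seen all but the last step of the movement that controls the share's size.

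Algorithm 1 samples the shares in this way. It picks one level of the telescoping sum at random, as in randomized multilevel estimation (Rhee and Glynn, 2015).

---

**Algorithm 1** DUEL, written for incumbent $x$

1: Independently draw $s^*\in[B]$ and $k\in\{0,\dots,L-1\}$ uniformly, and draw the lags.

2: In step $s\in[B]$:

&emsp;2(a): Mark $s$ with probability $\pi_s$, where $\pi_1=1$ and, for $s\ge2$,
$$\pi_s=\frac{1+A_s/2^k}{2B}\qquad\text{with}\qquad A_s=|x_{s-1}-x_{s-d_k}| .$$
&emsp;2(b): If $s$ is marked and $s=t_k$ for some $t\in[B]$, schedule the steps $t_k,\dots,t_0$.

&emsp;2(c): Open $s$ if it is scheduled or if the chase opens it. Play the side chosen by the chase.

3: Let $\hat Z=2L\sum_tu_k^x(t)/\pi_{t_k}$, where the sum is over those $t\in[B]$ for which $t_k$ is marked.

4: Output $Z$, the value of $\hat Z$ clipped to $[-12L^2B^2,12L^2B^2]$.

For incumbent $y$, use $y$ in the definition of $A_s$, and use $-u_k^y$ in place of $u_k^x$.

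---

Since $A_s\le B$, we have $1/(2B)\le\pi_s\le1$. The readings do not depend on the player's actions, so the marks are independent given the coin, the level and the lags.

**Lemma 9** *We have $\mathbb E\hat Z=\sum_sz_s$ and $\mathbb E\hat Z^2\le96L^2B(\Psi+V+B)$. The expected number of marks is $O(1+V/B)$.*

**Proof** The first claim follows from Lemma 8 by averaging over the marks, the level and the coin. For the other two, fix $k$. By symmetry, suppose that $x$ is the incumbent. Write $\Delta_s=|x_s-x_{s-1}|$.

Each $A_s$ is at most the sum of the $d_k-1<2^k$ increments preceding step $s$. Hence
$$\sum_{s=2}^BA_s/2^k\le\sum_{s=1}^B\Delta_s\le B+\frac{B+V}2,$$
which gives $\sum_s\pi_s=O(1+V/B)$.

For the second moment, we first show that at every level $j$,
$$E_j:=\mathbb E\sum_{t=1}^B2^jw_j\mathbf 1\{w_j>2^j\}\le2\Psi.\tag{2}$$
For $j=0$ this follows from Lemma 6. For $j\ge1$, put $r=t_{j-1}$ and $d=d_{j-1}$. If $w_j>2^j$, then $r$ and $r-d$ lie in $[B]$ and $|z_{r-d}|>d$, so $r\in P_{r-d}$. Moreover $w_j\le|z_r|$. The map $t\mapsto r$ is injective, and $d$ is uniform on $[2^{j-1}]$. Thus
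$$E_j\le2^j\sum_{r=1}^B|z_r|\,\frac{M(r)}{2^{j-1}}=2\Psi .$$

Now write $u=u_k^x(t)$ and $s=t_k$, where we may assume $s\ge1$. We bound $u^2/\pi_s$ in the two cases where $u$ can be nonzero.

*Case $k<\nu$.* If $s\ge2$, then $|u|\le\min\{w_k,A_s\}+\Delta_s$, so $u^2\le2w_kA_s+2\Delta_s^2$. By the choice of $\pi_s$,
$$u^2/\pi_s\le4B(2^kw_k+\Delta_s^2).$$
If $s=1$, then $u^2/\pi_s\le Bw_k$. By (2), the expected sum of these terms over $t$ is at most $4B(2\Psi+V)$.

*Case $k=\nu$.* Here $u^2/\pi_s\le2Bw_k^2$. If $k=0$, then $w_k^2\le1$. If $k\ge1$, then $w_k^2\le2\cdot2^{k-1}w_{k-1}$ and $w_{k-1}>2^{k-1}$. By (2), the expected sum of these terms is at most $2B(B+4\Psi)$.

Given the lags, independence of the marks bounds the second moment of $\hat Z/(2L)$ by
$$\sum_t\frac{u^2}{\pi_{t_k}}+\Big(\sum_s|z_s|\Big)^2 .$$
Combining the two cases with Lemma 6 gives $\mathbb E\hat Z^2\le4L^2B(24\Psi+4V+6B)$. ■

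**Proof of Theorem 5** Each mark opens at most $L$ steps. By Lemmas 7 and 9,
$$\mathbb E[\text{excess}]\le-\frac\Psi{4B}+O\big(L(1+V/B)\big)\qquad\text{and}\qquad\eta\,\mathbb EZ^2\le\frac{\Psi+V+B}{4B}.$$
When we add these bounds, $\Psi$ cancels.

It remains to bound the bias caused by clipping. Condition on everything except the marks. Let $Y$ be the sum of $|u|/(2B^2\pi_{t_k})$ over the marked shares, so that $|\hat Z|\le4LB^2Y$. The variable $Y$ is a sum of independent terms in $[0,1]$, and $\mathbb EY\le\frac12$. Since $e^v\le1+2v$ on $[0,1]$, we get $\mathbb Ee^Y\le e$. Using $\max\{v,0\}\le e^{v-1}$, we conclude that
$$\mathbb E|Z-\hat Z|\le4LB^2\,\mathbb E\max\{Y-3L,0\}\le4LB^2e^{-3L}.\qquad■$$

## 5. Bandit Feedback

We now state our main result.

**Theorem 10** *In the bandit problem with switching costs, and more generally with transients of constant length, there is an algorithm with regret*
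$$O\big(\sqrt{NT}\,(1+D/N)^{1/6}\ln^2T\big).$$

The algorithm runs one duel per epoch. It chooses the two arms by mirror descent with the logarithmic barrier, as used for example by Wei and Luo (2018). Let $\mathcal B$ be the Bregman divergence of $-\frac1\eta\sum_a\ln q(a)$, and let $q_1$ be uniform on $[N]$. Given a vector $\hat g_e$, let $q_{e+1}$ minimize $\langle\hat g_e,q\rangle+\mathcal B(q,q_e)$ over distributions $q$. We need the following standard bound, proved in Appendix B.1.

**Lemma 11** *Suppose each $\hat g_e$ equals $Z_e/q_e(i_e)$ in one coordinate $i_e$ and is zero elsewhere, with $\eta|Z_e|\le\frac12$. For any distribution $u$ whose entries are all at least $1/(NT)$,*
$$\sum_e\langle\hat g_e,q_e-u\rangle\le\frac{N\ln T}\eta+\eta\sum_eZ_e^2 .$$

Let $L=\lceil\log_2T\rceil+1$ and $D'=\max\{D,NL^2\}$. If $D'>T$, then Theorem 10 is trivial, so assume $D'\le T$. Put
$$\alpha=(T/D')^{1/4},\qquad\beta=\Big(\frac T{\alpha NL^2}\Big)^{1/3},\qquad\tau=2(m+1)\lceil\alpha\rceil,\qquad B=2(m+1)\lceil\beta\rceil .$$
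Then $1\le\alpha\le\beta$, and so $\tau\le B\le T$. Take $\eta$ as in Theorem 5. An *epoch* consists of $m$ spare rounds followed by $B$ blocks of $\tau$ rounds each.

---

**Algorithm 2** Epoch $e$ of the bandit algorithm

1: Draw arms $i$ and $j$ independently from $q_e$, to act as the sides $x$ and $y$. Toss a fair coin for the incumbent.

2: Draw $U$ uniformly from $[\tau]$. In each block, the *sample round* of side $x$ is at position $U$, and that of side $y$ is at position $U+\tau/2$ modulo $\tau$.

3: Run DUEL with one step per block. The reading of a side is $\tau$ times the value of $f_t$ on its arm in its sample round.

&emsp;3(a): To obtain a reading, play that side's arm in its sample round and in the $m$ preceding rounds. These rounds form the *window* of the reading.

&emsp;3(b): In all other rounds, play the *nominal arm*. This is the side that DUEL plays in the current block, or the incumbent in a spare round.

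4: With the output $Z_e$ and with $i_e=i$, update $q_e$ as in Lemma 11.

---

**Proof of Theorem 10** We first check that the duel can be carried out. Consecutive sample rounds are $\tau/2\ge m+1$ apart. So the windows are disjoint, and the windows for block $s$ begin after both sample rounds of block $s-1$. Each decision of DUEL is therefore available when it is needed. The readings are free of transients and lie in $[0,\tau]\subseteq[0,B]$.

Let $X_s$ and $Y_s$ be the sums of $f_t(i)$ and $f_t(j)$ over block $s$. In a round where the last $m+1$ actions all equal the current nominal arm, the player pays exactly that arm's loss. Each open block accounts for at most two changes of the nominal arm. It also accounts for at most three windows in which play departs from the nominal arm: one of the challenger and two of the incumbent. Thus there are $O(m)$ other rounds per open block and $O(m)$ more per epoch, and each costs at most $2$ extra. For a suitable $\kappa=O(m)$, the payment in an epoch is therefore at most the payment in the duel plus $O(m)$.

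Let $D_e$ be the part of the deviation that falls in epoch $e$. Each difference in the definition of $V$ is at most $\tau$ times a sum of at most $\tau$ consecutive increments $\|f_t-f_{t-1}\|_\infty$. Within each of the four sums that make up $V$, these groups of increments are disjoint. The Cauchy–Schwarz inequality gives $V\le4\tau^3D_e$.

Let $G_e$ be the sum of the vectors $f_t$ over the blocks of epoch $e$, and let $\mathbb E_e$ denote expectation given the earlier epochs. Apply Theorem 5 for fixed $i,j,U$ and then average. This yields
$$\mathbb E_e[\text{payment in epoch }e]+\eta\,\mathbb E_eZ_e^2\le\langle G_e,q_e\rangle+O\big(L+L\tau^3D_e/B\big).\tag{3}$$

Each sample round is uniform in its block, so the average of $\sum_sz_s$ over $U$ is $G_e(i)-G_e(j)$. Since $4LB^2e^{-3L}\le4L/T$, Theorem 5 also gives, for every arm $a$,
$$\big|\mathbb E_e\hat g_e(a)-G_e(a)+\langle G_e,q_e\rangle\big|\le4L/T .$$
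Let $a^*$ be the best arm. Let $u$ put weight $1-1/T$ on $a^*$ and spread the remaining weight uniformly over $[N]$. As $\eta|Z_e|\le1/32$, Lemma 11 applies and gives
$$\mathbb E\sum_e\big(\langle G_e,q_e\rangle-G_e(a^*)\big)\le1+8L+\frac{N\ln T}\eta+\eta\,\mathbb E\sum_eZ_e^2.\tag{4}$$

Now sum (3) over the at most $T/(\tau B)$ epochs and use (4). The terms $\eta\,\mathbb EZ_e^2$ cancel. An incomplete last epoch costs $O(\tau B)=O(B^2)$. Since $\tau^3D=O(T/\alpha)$, the regret is
$$O\Big(NL^3\beta^2+\frac{LT}{\alpha\beta}\Big)=O\big(L^{5/3}N^{1/3}(T/\alpha)^{2/3}\big)=O\big(L^{5/3}N^{1/3}T^{1/2}D'^{1/6}\big).$$
The theorem follows because $D'\le L^2(N+D)$. ■

The dependence on all three parameters is optimal up to logarithmic factors, as we prove in Appendix B.2.

**Theorem 12** *For $2\le N\le T$ and $1\le D\le T$, the minimax regret in the bandit problem with switching costs is*
$$\Omega\Big(\sqrt{NT}+\frac{N^{1/3}T^{1/2}D^{1/6}}{\ln^{2/3}T}\Big).$$

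The two terms come from different kinds of change. The first is forced by a single hidden interval in which one arm is better than the rest. The second is forced by losses that never move by more than $\sqrt{D/T}$ in a round. At $D=T$, Theorems 10 and 12 recover the rate $\tilde\Theta(N^{1/3}T^{2/3})$ for arbitrary losses.

As an application, consider an adversary with memory $m\ge1$ in the sense of Arora et al. (2012). The player pays and observes $F_t(a_{t-m},\dots,a_t)\in[0,1]$, where the functions $F_t$ are fixed in advance. Its *policy regret* is its expected payment minus $\min_a\sum_tf_t(a)$, where $f_t(a)=F_t(a,\dots,a)$.

**Corollary 13** *For constant $m\ge1$ and $2\le N\le T$, the minimax policy regret against adversaries with memory $m$ whose losses $f_t$ have deviation at most $D$ is $\tilde\Theta\big(\sqrt{NT}(1+D/N)^{1/6}\big)$.*

**Proof** The upper bound is Theorem 10 with $p_t=F_t(a_{t-m},\dots,a_t)-f_t(a_t)$. For the lower bound, let $F_t$ be half the payment in the switching-cost problem, and apply Theorem 12. ■

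## Appendix A. Proof of Theorem 4 in Section 3

All our lower bounds use a random loss sequence, so we may assume that the player is deterministic.

Suppose first that $c^2T<D$. Use the losses $\pm\frac12x(1)$ with independent fair signs for $\lfloor D\rfloor$ rounds, and zero losses afterwards. The deviation is at most $D$ and the expected regret is $\Omega(\sqrt D)$, as required.

Now suppose that $c^2T\ge D$. We use bumps that are too small to be worth chasing. Let
$$\tau=\lceil2(c^2T/D)^{1/4}\rceil,\qquad n=\lfloor T/\tau\rfloor,\qquad h(r)=\frac c2\cdot\frac{\min\{r,\tau-r\}}{\lfloor\tau^2/4\rfloor}\quad(0\le r\le\tau).\tag{5}$$
Then $h(0)=h(\tau)=0$ and $\sum_rh(r)=c/2$. Consecutive values of $h$ differ by at most $5c/(2\tau^2)\le\sqrt{D/T}$.

Given vectors $v_1,\dots,v_n$ of norm at most $1$, let the loss vector in round $r$ of block $j$ be $h(r)v_j$. Let all losses after block $n$ be zero. The deviation in that norm is at most $D$.

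For the ball, let $v_j$ be the first unit vector times an independent fair sign $\xi_j$. If the player travels a distance $\mu$ within a block, it saves at most $c\mu/2$ in losses and pays $c\mu$. So its payment in the block is at least what it would pay by keeping its first point. That point is independent of $\xi_j$, so the expected payment is nonnegative. The best fixed point has loss $-\frac c2|\sum_j\xi_j|$. The expected regret is therefore
$$\Omega(c\sqrt n)=\Omega\big(\sqrt D\,(c^2T/D)^{3/8}\big).$$

For experts with $c=1$, let the $v_j$ be independent and uniform on $\{0,1\}^N$. By the same argument, the expected payment is at least $n/4$. The standard estimate for the minimum of $N$ independent binomial variables shows that the best expert has expected loss $n/4-\Omega(\min\{n,\sqrt{n\ln N}\})$. Since $n=\Theta(T^{3/4}D^{1/4})$ and $\ln N=O(n)$, the claim follows. ■

## Appendix B. Proofs in Section 5

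### B.1. Proof of Lemma 11

The optimality condition for $q_{e+1}$ (Chiang et al., 2012, Proposition 18) gives
$$\langle\hat g_e,q_e-u\rangle\le\mathcal B(u,q_e)-\mathcal B(u,q_{e+1})+\big[\langle\hat g_e,q_e-q_{e+1}\rangle-\mathcal B(q_{e+1},q_e)\big].$$
Put $\theta=\eta Z_e$, and keep only coordinate $i_e$ of the last divergence. The bracket is then at most
$$\frac1\eta\max_{v>0}\big[\theta(1-v)-(v-1-\ln v)\big]=\frac{\theta-\ln(1+\theta)}\eta\le\eta Z_e^2 .$$
Sum over $e$, and note that $\mathcal B(u,q_1)=\frac1\eta\sum_a\ln\frac1{Nu(a)}\le\frac{N\ln T}\eta$. ■

### B.2. Proof of Theorem 12

**The first term.** Take $n=\lfloor T/\tau\rfloor$ blocks of length $\tau=\lfloor\sqrt{NT}\rfloor$. Call a pair consisting of an arm and a block a *cell*. All losses equal $\frac12$, except in one uniformly random cell, where they equal $0$. The deviation is at most $\frac34$.

Let $S=\lfloor Nn/4\rfloor$, and consider how the player acts if it observes only the value $\frac12$. Before its $(S+1)$-st switch it visits at most $n+S\le\frac34Nn$ cells. With probability at least $\frac14$, the hidden cell is not among them. In that case the player either switches more than $Nn/4$ times or never visits the hidden cell. The hidden cell's arm is best in every round, so the expected regret is at least
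$$\tfrac14\min\{Nn/4,\tau/2\}=\Omega(\sqrt{NT}).$$

**The second term.** We may assume $N\le D$, since otherwise the first term is larger. Use the blocks and bumps of (5) with $c=1$. Then $n=\Theta(T^{3/4}D^{1/4})$ and $n\ge N/6$.

We draw the heights of the bumps from the multi-scale random walk of Dekel et al. (2014). We add independent noise to each arm, because our player can inspect several arms during the same bump. Let
$$w=\lfloor\log_2n\rfloor+1,\qquad\sigma^2=\frac1{256w},\qquad\epsilon=\frac1{16}\Big(\frac N{w^2n}\Big)^{1/3}\le\frac18,\qquad S_0=\frac{\epsilon n}4 .$$
It suffices to prove a lower bound of $\Omega(\epsilon n)$. If $S_0<1$, this follows from the first term, so assume $S_0\ge1$.

Let $\rho(j)$ be $j$ with its lowest nonzero binary digit cleared. At most $w$ applications of $\rho$ take any $j\in[n]$ to $0$. Each integer lies in at most $w$ of the intervals $(\rho(j),j]$, because those of equal length are disjoint.

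Let $\xi_j$ and $\gamma_{j,a}$ be independent centered Gaussians of variance $\sigma^2$, and let $\chi$ be a uniformly random arm. Define $W_0=0$ and $W_j=W_{\rho(j)}+\xi_j$. Let $v_j(a)$ be the value of
$$\tfrac12+W_j+\gamma_{j,a}-\epsilon\mathbf 1\{a=\chi\}\tag{6}$$
clipped to $[0,1]$. As in Appendix A, the deviation is always at most $D$.

*The regret in terms of the player's behavior.* Let $b_j$ be the first arm played in block $j$, let $n_a=|\{j:b_j=a\}|$, and let $S$ be the total number of switches. Switching inside a block saves at most $\frac12$ in that block's losses. So the regret against $\chi$ is at least
$$\frac12\sum_j\big(v_j(b_j)-v_j(\chi)\big)+\frac S2 .$$

Condition on $\chi$, on the walk $W$, and on the blocks before $j$. This fixes $b_j$. The conditional mean of $v_j(b_j)-v_j(\chi)$ is nonnegative. If $b_j\ne\chi$ and $|W_j|\le\frac14$, it is at least $\epsilon\Pr[|\gamma_{j,1}|\le\frac18]\ge\epsilon/2$. Chebyshev's inequality also gives $\Pr[|W_j|>\frac14]\le\frac1{16}$. Hence the expected regret is at least
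$$\mathbb E\Big[\frac\epsilon4(n-n_\chi)+\frac S2\Big]-\frac{\epsilon n}{64}.\tag{7}$$

Let $\mathcal E_a$ be the event that $S\le S_0$ and $n_a>n/2$. Outside $\mathcal E_\chi$, the quantity in brackets in (7) is at least $\epsilon n/8$. So it remains to show that $\Pr[\mathcal E_\chi]\le\frac34$, which makes (7) at least $\epsilon n/64$.

*The information obtained by switching.* Let $b_0$ be a dummy symbol outside $[N]$. We record a transcript as follows. When $b_j$ is chosen, record
$$\xi_j-\epsilon\big(\mathbf 1\{b_j=\chi\}-\mathbf 1\{b_{\rho(j)}=\chi\}\big).$$
When an arm $a$ is first played in block $j$, record
$$\gamma_{j,a}-\epsilon\big(\mathbf 1\{a=\chi\}-\mathbf 1\{b_j=\chi\}\big).$$
The entries of the first kind for $j,\rho(j),\rho(\rho(j)),\dots$ sum to $W_j-\epsilon\mathbf 1\{b_j=\chi\}$. So the transcript determines (6) for every arm played, and hence determines the player's actions. Stop recording as soon as the player chooses an action that takes its number of switches above $S_0$. Each event $\mathcal E_a$ is determined by the stopped transcript.

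Let $\mathbb P_a$ be the law of the stopped transcript given $\chi=a$, and let $\mathbb P_0$ be its law when no arm is favored. Given the earlier entries, each entry is Gaussian with variance $\sigma^2$, and its mean under $\mathbb P_0$ is zero. Its mean under $\mathbb P_a$ is also zero, unless the two arms it compares are different and $a$ is one of them. In that case the mean is $\pm\epsilon$.

At most $w(S_0+1)$ entries of the first kind and at most $S_0$ entries of the second kind compare different arms. The chain rule for relative entropy gives
$$\sum_{a=1}^N\mathrm{RE}(\mathbb P_0\|\mathbb P_a)\le\frac{\epsilon^2}{\sigma^2}\big(w(S_0+1)+S_0\big)\le192\,w^2\epsilon^3n\le\frac N8 .$$
The events $\mathcal E_a$ are disjoint. By Pinsker's inequality and Jensen's inequality,
$$\Pr[\mathcal E_\chi]=\frac1N\sum_a\mathbb P_a(\mathcal E_a)\le\frac1N+\sqrt{\frac1{16}}\le\frac34 .\qquad■$$
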